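\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\p}{\bm{p}}
\newcommand{\bo}{\bm{o}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bv}{\bm{v}}
\newcommand{\lo}{\underline{\bm{u}}}
\newcommand{\up}{\bar{\bm{u}}}
\newcommand{\chara}{\bm{\chi}}
\newcommand{\dtp}[2]{\langle #1,#2\rangle}

\title{One Exchange Inequality:\\
A Short Proof for Submodular Maximization\\ over Continuous Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\emph{Submodular continuous functions} need be neither convex nor concave, yet
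Bian, Mirzasoleiman, Buhmann and Krause showed that they can be maximized to
within a constant factor. We prove their approximation theorems at full
strength, from the definitions alone. Specifically,
i) we derive the $1/3$ guarantee of \textsc{DoubleGreedy} for general
non-monotone submodular functions from one exchange inequality, evaluated at
three points;
ii) the same argument lowers the additive error from $4n\delta/3$ to $n\delta$,
which is best possible;
iii) we include a short proof of the $(1-1/e)$ guarantee of the
\textsc{Frank-Wolfe} variant, which follows standard lines and needs no second
derivatives.
\end{abstract}

\section{Introduction}

Global guarantees are rare in non-convex optimization, and submodularity is one
of the few structures that supply them. \citet{bian2017} proved two such
guarantees over continuous domains: a ratio of $1-1/e$ for monotone
DR-submodular functions under down-closed convex constraints (their Theorem~1),
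and a ratio of $1/3$ for arbitrary submodular functions under box constraints
(their Theorem~2).

The second theorem is our main subject. It is the one that covers the whole
class of submodular functions, and the one with a long proof. That proof splits
each round of the \textsc{DoubleGreedy} algorithm into two half-steps. A first
lemma controls the two solutions that the algorithm maintains. A second lemma,
which depends on the first, controls a third point lying between them. It has
eight cases, four of which are left to symmetry.

We observe that the three points need no separate treatment. Suppose that the
one-dimensional subproblems are solved exactly, and let $G$ be the gain of the
move selected in some round. One application of submodularity shows that, under
this move, \emph{every} point between the two solutions gains at most $G$ less
than the solution that travels in the opposite direction. The two solutions are
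themselves such points. Hence the solution that proposed the move gains $G$, the
other solution gains at least $0$, and the third point gains at least $-G$. The
sum of the three function values therefore never decreases. Since the third
point can be started at an optimum and all three end at the output, the ratio is
$1/3$.

Section~\ref{sec:def} recalls the definitions. Section~\ref{sec:fw} treats the
monotone theorem, whose proof was already short and for which we claim no new
idea. Section~\ref{sec:dg} presents the new analysis of \textsc{DoubleGreedy}.
The appendices contain complete proofs, which use no outside result.

\section{Background and related work}

\paragraph{Double greedy algorithms.}
\citet{buchbinder2012} introduce double greedy for set functions.
\citet{gottschalk2015} extend the $1/3$ guarantee to bounded integer lattices,
and \citet{bian2017} extend it to continuous domains with inexact subproblems;
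see also \citet{bian2019}. The device of moving an optimum to the output one
coordinate at a time, and telescoping, is due to \citet{buchbinder2012}. We keep
it.

Two later analyses are close to ours. \citet{bian2018} obtain the ratio $1/2$
for DR-submodular functions with a modified update. They work with whole rounds
and retain the endpoint values in the bound, as we do, and they use one lemma
for the two solutions and another for the third point. \citet{niazadeh2018}
obtain the ratio $1/2$ in expectation for all submodular functions, by solving a
zero-sum game in each coordinate. In the proof of their Lemma~1 they compare the
third point with the lower or the upper solution, according to the direction in
which it moves, and they bound the gains of the two solutions by two further
estimates. Both results concern other algorithms, so neither implies the theorem
considered here.

Our Lemma~\ref{lem:exchange} uses the same comparison as \citet{niazadeh2018}.
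What we add is to state it for all points of the current box, with a single
slack $G$. In this form it also yields the bounds on the two solutions. The
usual preliminary lemma, that the two proposed gains have an (almost)
non-negative sum, is then unnecessary, and so is a separate argument for each
outcome of their comparison.

\paragraph{Continuous greedy algorithms.}
The \textsc{Frank-Wolfe} variant descends from the continuous greedy algorithm
of \citet{vondrak2008}. The direction and the recursion that we use to analyze
it are those of \citet{bian2017}. In place of their Hessian computation we bound
a joint gain by a sum of single-coordinate gains. This step goes back to
\citet{nemhauser1978}, and is used over continuous domains by, for example,
\citet{feldman2020}.

\paragraph{Notation.}
Vectors in $\R^n$ are boldface and are compared entry by entry. We write
$\x\wedge\y$ and $\x\vee\y$ for the entrywise minimum and maximum, $[\x,\y]$ for
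the box $\{\w:\x\le\w\le\y\}$, and $\chara_i$ for the $i$-th unit vector. The
vector $\x|_i t$ is $\x$ with its $i$-th entry replaced by $t$.

\section{Definitions of submodularity for continuous functions}
\label{sec:def}

Let $\X=[\lo,\up]$ be a box in $\R^n$. A function $f:\X\to\R$ is
\emph{submodular} if
\begin{equation}\label{eq:sub}
f(\x\wedge\y)+f(\x\vee\y)\le f(\x)+f(\y),\qquad\forall\,\x,\y\in\X.
\end{equation}
It is \emph{DR-submodular} if, for all $\x\le\y$, all $i$ and all $s\ge0$,
\begin{equation}\label{eq:dr}
f(\y+s\chara_i)-f(\y)\le f(\x+s\chara_i)-f(\x)
\end{equation}
whenever the four points lie in $\X$. It is \emph{monotone} if $\x\le\y$ implies
$f(\x)\le f(\y)$. The word ``continuous'' refers to the domain; in
Section~\ref{sec:dg} the function itself may be discontinuous.

\section{Maximizing monotone DR-submodular functions}
\label{sec:fw}

After a translation, let $\lo=0$. Let $\PP\subseteq\X$ be convex and
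\emph{down-closed}, meaning that $0\le\x\le\y\in\PP$ implies $\x\in\PP$. Let $f$
be differentiable, monotone and DR-submodular, and let $\x^*$ maximize $f$ over
$\PP$. As in \citet{bian2017}, assume that for some $L>0$,
\begin{equation}\label{eq:smooth}
f(\x+\xi\bv)-f(\x)\ge\xi\dtp{\bv}{\nabla f(\x)}-\tfrac{L}{2}\xi^2
\end{equation}
whenever $\xi\in[0,1]$ and $\x,\bv,\x+\xi\bv\in\PP$. The stepsizes in
Algorithm~\ref{alg:fw} may be fixed in advance or chosen during the run.

\begin{algorithm}[ht]
\caption{\textsc{Frank-Wolfe} variant \citep{bian2017}}\label{alg:fw}
\KwIn{$f$, $\PP$, error levels $\alpha\in(0,1]$ and $\delta\ge0$, positive
stepsizes $\gamma_0,\dots,\gamma_{K-1}$ with sum $1$}
$\x^0\gets0$\;
\For{$k=0,\dots,K-1$}{
choose $\bv^k\in\PP$ with
$\dtp{\bv^k}{\nabla f(\x^k)}\ge\alpha\dtp{\bv}{\nabla f(\x^k)}-\frac12\delta L$
for all $\bv\in\PP$\;
$\x^{k+1}\gets\x^k+\gamma_k\bv^k$\;}
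\Return{$\x^K$}\;
\end{algorithm}

The DR property enters through the following bound.

\begin{lemma}\label{lem:tangent}
If $\bd\ge0$ and $\x,\x+\bd\in\X$, then
$f(\x+\bd)-f(\x)\le\dtp{\bd}{\nabla f(\x)}$.
\end{lemma}

\begin{theorem}[Guarantee for the \textsc{Frank-Wolfe} variant]\label{thm:fw}
The output of Algorithm~\ref{alg:fw} lies in $\PP$ and satisfies
\[
f(\x^K)\ge(1-e^{-\alpha})f(\x^*)+e^{-\alpha}f(0)
-\frac L2\sum_{k=0}^{K-1}\gamma_k^2-\frac{L\delta}{2}.
\]
\end{theorem}

This is Theorem~1 of \citet{bian2017}. With $\gamma_k=1/K$, the stepsize term
equals $L/(2K)$. The proofs are in Appendix~\ref{app:fw}.

\section{Maximizing non-monotone submodular functions}
\label{sec:dg}

Now let $f$ be any submodular function on $\X=[\lo,\up]$.
Algorithm~\ref{alg:dg} may visit the coordinates in any order, and we number
them in the order visited.

\begin{algorithm}[ht]
\caption{\textsc{DoubleGreedy} \citep{bian2017}}\label{alg:dg}
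\KwIn{$f$, $[\lo,\up]$, error level $\delta\ge0$}
$\x^0\gets\lo$, $\y^0\gets\up$\;
\For{$k=1,\dots,n$}{
choose $\hat u_a\in[\underline u_k,\bar u_k]$ with
$f(\x^{k-1}|_k\hat u_a)\ge f(\x^{k-1}|_k t)-\delta$
for all $t\in[\underline u_k,\bar u_k]$\;
choose $\hat u_b\in[\underline u_k,\bar u_k]$ with
$f(\y^{k-1}|_k\hat u_b)\ge f(\y^{k-1}|_k t)-\delta$
for all $t\in[\underline u_k,\bar u_k]$\;
$\delta_a\gets f(\x^{k-1}|_k\hat u_a)-f(\x^{k-1})$,\quad
$\delta_b\gets f(\y^{k-1}|_k\hat u_b)-f(\y^{k-1})$\;
$z_k\gets\hat u_a$ if $\delta_a\ge\delta_b$, and $z_k\gets\hat u_b$ otherwise\;
$\x^k\gets\x^{k-1}|_k z_k$,\quad $\y^k\gets\y^{k-1}|_k z_k$\;}
\Return{$\x^n=\y^n=(z_1,\dots,z_n)$}\;
\end{algorithm}

Fix a round $k$ and abbreviate $\x=\x^{k-1}$, $\y=\y^{k-1}$ and $z=z_k$. Note
that $\x\le\y$ and $x_k\le z\le y_k$. Define the \emph{gain} of a point $\w$ and
the \emph{slack} of the round by
\[
\Delta(\w):=f(\w|_k z)-f(\w),\qquad G:=\max\{\delta_a,\delta_b\}+\delta.
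\]
By the choice of $z$, one of $\Delta(\x)$ and $\Delta(\y)$ equals $G-\delta$. By
the choice of $\hat u_a$ and $\hat u_b$, neither solution can gain more than $G$
in coordinate $k$:
\begin{equation}\label{eq:greedy}
f(\p|_k t)\le f(\p)+G,\qquad
\forall\,\p\in\{\x,\y\},\ t\in[\underline u_k,\bar u_k].
\end{equation}
The next lemma contains the only use of submodularity.

\begin{lemma}[Exchange inequality]\label{lem:exchange}
For every $\w\in[\x,\y]$,
\[
\Delta(\w)\ge\Delta(\x)-G\ \text{ if } w_k\ge z,
\qquad
\Delta(\w)\ge\Delta(\y)-G\ \text{ if } w_k\le z.
\]
\end{lemma}

Taking for $\w$ the two solutions and then any third point gives three gains of
at least $G-\delta$, $-\delta$ and $-G-\delta$. The slack cancels in their sum,
and adding over the rounds gives the main theorem.

\begin{theorem}[Guarantee for \textsc{DoubleGreedy}]\label{thm:dg}
For every $\x^*\in[\lo,\up]$, the output of Algorithm~\ref{alg:dg} satisfies
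\begin{equation}\label{eq:main}
f(\x^n)\ge\tfrac13\bigl[f(\x^*)+f(\lo)+f(\up)\bigr]-n\delta.
\end{equation}
In particular, if $f(\lo)+f(\up)\ge0$, then
$f(\x^n)\ge\frac13f(\x^*)-n\delta\ge\frac13f(\x^*)-\frac{4n}{3}\delta$.
\end{theorem}

For an optimal $\x^*$, the last bound is Theorem~2 of \citet{bian2017}, with the
same algorithm and the same hypotheses. The error term $n\delta$ cannot be
reduced further.

\begin{proposition}\label{prop:tight}
For all $n\ge1$ and $\delta\ge0$, there is a submodular $f$ with
$\max f=f(\lo)=f(\up)=0$ on which a valid run of Algorithm~\ref{alg:dg} returns a
point of value $-n\delta$.
\end{proposition}

The proofs are in Appendix~\ref{app:dg}. Table~\ref{tab:compare} compares the
argument with the original one.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \citet[Appendix C.2]{bian2017} & This paper\\
\hline\hline
Process analyzed & rewritten with $2n$ half-steps & the $n$ rounds as given\\
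\hline
Lemmas & $2$ & $1$\\
\hline
Submodular inequalities & $5$, and $2$ more by symmetry & $1$, in two orientations\\
\hline
Cases & $2+4$, and $4$ more by symmetry & those two orientations\\
\hline
Additive error & $4n\delta/3$ & $n\delta$ (tight)\\
\hline
\end{tabular}
\caption{The two analyses of \textsc{DoubleGreedy}.}
\label{tab:compare}
\end{table}

\section{Conclusion}

We gave self-contained proofs of both approximation theorems of
\citet{bian2017}. For \textsc{DoubleGreedy}, one exchange inequality controls
both solutions and every point between them, and it yields the exact dependence
on the subproblem error. That argument uses only the order of each coordinate.
It therefore applies unchanged to any product of totally ordered sets with least
and greatest elements, which includes set functions and bounded integer
lattices.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

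\section{Proofs for monotone maximization}
\label{app:fw}

\subsection{Proof of Lemma~\ref{lem:tangent}}

\begin{proof}
Walk from $\x$ to $\x+\bd$, taking $N$ steps equal to $(d_i/N)\chara_i$ for each
$i$. Every step starts at a point that is at least $\x$. By \eqref{eq:dr}, it
gains no more than the same step would gain from $\x$. Hence
\[
f(\x+\bd)-f(\x)\le
\sum_{i=1}^n N\Bigl[f\bigl(\x+\tfrac{d_i}{N}\chara_i\bigr)-f(\x)\Bigr].
\]
The right side tends to $\dtp{\bd}{\nabla f(\x)}$ as $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fw}}

\begin{proof}
Each $\x^k$ is a convex combination of $0,\bv^0,\dots,\bv^{k-1}$, so
$\x^k\in\PP$ and $r_k:=f(\x^*)-f(\x^k)\ge0$. The vector $\bd=(\x^*-\x^k)\vee0$
lies in $[0,\x^*]\subseteq\PP$, and $\x^k+\bd=\x^k\vee\x^*\in\X$. Monotonicity
and Lemma~\ref{lem:tangent} give
$r_k\le f(\x^k+\bd)-f(\x^k)\le\dtp{\bd}{\nabla f(\x^k)}$. By \eqref{eq:smooth}
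and the choice of $\bv^k$,
\[
r_{k+1}\le r_k-\gamma_k\dtp{\bv^k}{\nabla f(\x^k)}+\tfrac L2\gamma_k^2
\le(1-\alpha\gamma_k)\,r_k+\tfrac L2(\gamma_k^2+\delta\gamma_k).
\]
Since $1-\alpha\gamma_k\le e^{-\alpha\gamma_k}\le1$ and $\sum_k\gamma_k=1$,
iterating yields
$r_K\le e^{-\alpha}r_0+\frac L2\bigl(\sum_k\gamma_k^2+\delta\bigr)$, which is
the claim.
\end{proof}

\section{Proofs for non-monotone maximization}
\label{app:dg}

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
Put $\p=\x$ for the first claim and $\p=\y$ for the second. The meet and the
join of $\w|_k z$ and $\p|_k w_k$ are then $\p|_k z$ and $\w$, in this order for
the first claim and in the reverse order for the second. By \eqref{eq:sub} and
\eqref{eq:greedy},
\[
f(\p|_k z)+f(\w)\;\le\;f(\w|_k z)+f(\p|_k w_k)\;\le\;f(\w|_k z)+f(\p)+G.
\]
This says that $\Delta(\p)\le\Delta(\w)+G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dg}}

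\begin{proof}
Consider round $k$. Lemma~\ref{lem:exchange} with $\w=\y$ and with $\w=\x$ gives
$|\Delta(\x)-\Delta(\y)|\le G$. One of these two gains equals $G-\delta$, so
both are at least $-\delta$. By the lemma again, $\Delta(\w)\ge-G-\delta$ for
every $\w\in[\x,\y]$. Thus
\begin{equation}\label{eq:round}
\Delta(\x)+\Delta(\y)+\Delta(\w)\;\ge\;(G-\delta)+(-\delta)+(-G-\delta)
\;=\;-3\delta.
\end{equation}
Let $\bo^k:=(z_1,\dots,z_k,x^*_{k+1},\dots,x^*_n)$. Then $\bo^k\in[\x^k,\y^k]$
and $\bo^k=\bo^{k-1}|_k z_k$, with $\bo^0=\x^*$ and $\bo^n=\x^n=\y^n$. Apply
\eqref{eq:round} with $\w=\bo^{k-1}$ and add over $k=1,\dots,n$. The three sums
telescope to
\[
3f(\x^n)-f(\lo)-f(\up)-f(\x^*)\ge-3n\delta,
\]
which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
Take $f(\x)=-4\delta\sum_{i=1}^n x_i(1-x_i)$ on $[0,1]^n$. It is separable, so
\eqref{eq:sub} holds with equality, and it attains its maximum $0$ at every
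vertex. In each one-dimensional subproblem, the point $1/2$ falls short of the
maximum by exactly $\delta$. Hence $\hat u_a=\hat u_b=1/2$ is a valid choice in
every round, and the output $(1/2,\dots,1/2)$ has value $-n\delta$.
\end{proof}

\end{document}
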